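# Linear Label Ranking with Bounded Noise from Õ(dk) Chosen Comparisons under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear sorting function ranks $k$ alternatives by the coordinates of $Wx$, where $x\in\mathbb R^d$. Fotakis, Kalavasis, Kontonis and Tzamos showed how to learn such a function properly and efficiently, to Kendall's Tau error $\epsilon$, when $x$ is standard Gaussian and each pair is misordered with probability at most $\eta<1/2$. For constant $\eta$, their learner uses $\widetilde O(d/\epsilon)$ complete rankings. We obtain the same guarantee under the same assumptions while reading only $\widetilde O(dk/(1-2\eta)^2)$ adaptively chosen pairwise comparisons in total. The number of examples remains $\widetilde O(d/\epsilon)$ for constant $\eta$. If each example ranks only $m$ alternatives, chosen by the learner before it sees $x$, then $\widetilde O(dk/(m\epsilon))$ examples suffice for constant $\eta$. For $d\ge2$, small $\epsilon$ and constant $\eta\ge1/4$, these bounds are optimal up to logarithmic factors. Our main tool is geometric: for any $k$ distinct points, $\widetilde O(k)$ approximate pairwise directions determine all the others, with only a polylogarithmic loss of accuracy.

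## 1 Introduction

In label ranking, the goal is to predict an ordering of $k\ge2$ alternatives from a feature vector. A matrix $W\in\mathbb R^{k\times d}$ with distinct rows defines the *Linear Sorting function* (LSF) $\sigma_W$, which orders the alternatives by decreasing score $W_i\cdot x$. We use the noise condition of Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22].

**Definition 1 (Noisy Linear Label Ranking Distribution).** Let $\eta\in[0,1/2)$. A distribution $\mathcal D$ over pairs $(x,\pi)\in\mathbb R^d\times\mathbb S_k$ is *$\eta$-noisy with target $W^\star$* if $x$ follows the standard Gaussian $\mathcal N_d$ and, for every $x$ and all $i\ne j$,
$$\Pr[\pi\text{ and }\sigma_{W^\star}(x)\text{ order }i,j\text{ differently}\mid x]\le\eta .$$
We write $\beta=1-2\eta$.

Errors on different pairs may be correlated arbitrarily. The *Kendall's Tau (KT) distance* between two maps $\mathbb R^d\to\mathbb S_k$ is the expected fraction of pairs that they order differently at $x\sim\mathcal N_d$.

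The main theorem of [FKKT22] gives a polynomial-time algorithm that finds an LSF within KT distance $\epsilon$ of the target from $\widetilde O(d/(\epsilon\beta^6))$ examples. It trains a halfspace for each of the $\binom k2$ pairs, so every example must come with a ranking of all $k$ alternatives. The target has only $dk$ parameters, which raises the following question.

*How much of these rankings does an efficient learner need to see?*

**Definition 2 (Comparisons and Slates).** When the learner draws an example $(x,\pi)\sim\mathcal D$, it sees $x$. It *reads a comparison* by naming a pair and learning its order in $\pi$. With *slates of size $m$*, the learner must name $m$ alternatives before each draw, and may read only pairs among those. The case $m=k$ imposes no restriction.

### 1.1 Our Results

Throughout, $\widetilde O$ hides fixed powers of $\log(dk/(\epsilon\delta\beta))$.

**Theorem 1 (Proper Learning from Few Comparisons).** *Fix $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$, and let $\mathcal D$ be as in Definition 1. There is an algorithm that draws $\widetilde O(d/(\epsilon\beta^3))$ examples, reads a total of*
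$$\widetilde O(dk/\beta^2)$$
*adaptively chosen comparisons, and runs in time $\mathrm{poly}(d,k,1/\epsilon,1/\beta,\log(1/\delta))$. With probability at least $1-\delta$, it outputs an LSF $\sigma_W$ such that*
$$\Pr_{x\sim\mathcal N_d}[\sigma_W(x)\text{ and }\sigma_{W^\star}(x)\text{ order }i,j\text{ differently}]\le\epsilon\qquad\text{for all }i\neq j.\tag{1}$$
*In particular, $\sigma_W$ is within KT distance $\epsilon$ of the target.*

**Theorem 2 (Proper Learning from Incomplete Rankings).** *In the setting of Theorem 1, let $2\le m\le k$. With adaptively chosen slates of size $m$, guarantee (1) can be achieved with probability at least $1-\delta$ from $\widetilde O(dk/(m\epsilon\beta^3))$ examples. The bounds on comparisons and time are as in Theorem 1.*

**Theorem 3 (Lower Bounds).** *Let $d\ge2$ and $\eta\in[1/4,1/2)$, and let $\epsilon$ be at most a small universal constant. Consider any learner with fixed finite budgets of $N$ examples and $q$ comparisons. Suppose that, for every $\eta$-noisy distribution, it achieves KT error at most $\epsilon$ with probability at least $2/3$. Then $q=\Omega(dk\log(1/\epsilon)/\beta^2)$. If it uses slates of size $m$, then also $N=\Omega(dk/(m\epsilon\beta^2))$.*

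The best earlier bounds we know come from combining the reduction of [FKKT22] with the active halfspace learner of Yan and Zhang [YZ17]. The table omits logarithmic factors. For the earlier methods, we allow a whole ranking to be read by sorting, and we cover all pairs with $O(k^2/m^2)$ slates.

| | Examples | Comparisons | Examples with slates of size $m$ |
|---|---|---|---|
| [FKKT22] | $d/(\epsilon\beta^6)$ | $dk/(\epsilon\beta^6)$ | $dk^2/(m^2\epsilon\beta^6)$ |
| [FKKT22] with [YZ17] | $d/(\epsilon\beta^3)$ | $\min\{dk^2/\beta^2,\ dk/(\epsilon\beta^3)\}$ | $dk^2/(m^2\epsilon\beta^3)$ |
| **Theorems 1 and 2** | $d/(\epsilon\beta^3)$ | $dk/\beta^2$ | $dk/(m\epsilon\beta^3)$ |
| Theorem 3 (lower bound) | $d/(\epsilon\beta^2)$ | $dk/\beta^2$ | $dk/(m\epsilon\beta^2)$ |

We therefore save a factor $\min\{k,1/(\epsilon\beta)\}$ in comparisons, and a factor $k/m$ in examples with slates. The change from $\beta^{-6}$ to $\beta^{-3}$ is due to [YZ17], and a gap of $1/\beta$ remains in the number of examples. Our bounds also hide higher powers of $\log k$ than those of [FKKT22].

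### 1.2 Our Techniques

View the rows of $W$ as points, and let
$$\mathrm{dir}_W(i,j)=\frac{W_j-W_i}{\|W_j-W_i\|}.$$
Training the halfspace of one pair amounts to measuring one such direction.

**Definition 3 (Direction Queries).** A *$\tau$-accurate oracle* for $W^\star$ answers a query $\{i,j\}$ with a unit vector $v_{ij}=-v_{ji}$ such that $\|v_{ij}-\mathrm{dir}_{W^\star}(i,j)\|\le\tau$. Answers may depend on the past, but not on the algorithm's future random choices. A repeated query reuses the stored answer. A matrix $W$ is *consistent* if $W_i\ne W_j$ and $\|v_{ij}-\mathrm{dir}_W(i,j)\|\le\tau$ for every queried pair.

**Theorem 4 (Few Directions Determine All).** *There are universal constants $c,C>0$ with the following property. Let $\delta\in(0,1)$, $L=\ln(4k/\delta)$ and $0<\tau\le cL^{-3}$, and let $W^\star\in\mathbb R^{k\times d}$ have distinct rows. A randomized polynomial-time algorithm makes $O(kL^3\log^2(1/\tau))$ queries to a $\tau$-accurate oracle, in $O(L^2)$ rounds. With probability at least $1-\delta$, every consistent $W$ then has distinct rows and satisfies*
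$$\|\mathrm{dir}_W(i,j)-\mathrm{dir}_{W^\star}(i,j)\|\le CL^4\tau\qquad\text{for all }i\ne j.$$

The difficulty is stability. Accuracy $\tau$ costs about $d/\tau$ examples, so any amplification of the error multiplies the sample size. The points may be nearly collinear or lie at exponentially different scales, and then their relative distances cannot be recovered.

We first query all directions out of a pivot $o$. If the triangle $o,i,j$ has a large enough angle at $o$, the direction of the pair $i,j$ is determined by a single number, the ratio of their distances to $o$. A recursion with random pivots and random hyperplanes provides such a pivot for every pair. Logarithms of ratios add along paths, so a graph spanner controls them. Different pairs need their ratios to very different precisions. We find these precisions by sorting and bisection, and use one spanner for each.

### 1.3 Related Work

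**Label ranking.** We take from [FKKT22] both the reduction to halfspaces with Massart noise and the use of cone constraints to obtain a proper hypothesis. They use the halfspace learner of [ZSA20].

**Label comparisons.** The closest work on query complexity is by Yona, Moran, Elidan and Globerson [YMEG22], who learn the top label from noiseless comparisons. They use $\widetilde O(k\log(1/\epsilon))$ queries for linear classifiers on the real line. In higher dimensions, they train one classifier for each edge of a label neighborhood graph, which can be complete. The works [JN11, Ail12] use few comparisons to learn a single ranking.

**Directions and ratios.** Parallel rigidity studies when exact directions determine a configuration (see [ZZ16]). For generic points, $O(k)$ exact directions are classically known to suffice. Our recursion combines random pivoting [ACN08] with random projection trees [DF08], and produces a cover by stars in the spirit of [TZ05]. Approximate sorting followed by ratio estimation is used in [CGK+26] to learn multinomial logits. Rows of geometrically growing norm, which appear in our lower bound, are used in [DIM26] as a hard instance for the multiclass perceptron.

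## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\theta(a,b)$ for the angle between two vectors. For nonzero $a,b$,
$$\Pr_{x\sim\mathcal N_d}[\mathrm{sgn}(a\cdot x)\ne\mathrm{sgn}(b\cdot x)]=\frac{\theta(a,b)}\pi,\qquad\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|a\|}.\tag2$$
For unit vectors, $\|a-b\|\le\theta(a,b)\le\frac\pi2\|a-b\|$.

Elementary operations on real numbers have unit cost. The one linear program we solve has rational coefficients of polynomial bit length. A procedure that exceeds its stated budget is stopped, and this counts as a failure.

## 3 The Proof of Theorems 1 and 2: Properly Learning LSFs from Few Comparisons

This section derives both learning results from Theorem 4. We implement the oracle using the following result.

**Lemma 1 (Active Learning with Massart Noise [YZ17, Theorem 2]).** *Let $d\ge3$ and let $x$ be uniform on the unit sphere. Suppose that, given $x$, its label differs from $\mathrm{sgn}(w\cdot x)$ with probability at most $\eta$. Let $\alpha,\delta'\in(0,1/10)$ and $\lambda=\ln(d/\beta^2)+\ln(1/\delta')+\ln\ln(1/\alpha)$. Given a unit vector $v_0$ with $v_0\cdot w\ge0$, an efficient algorithm does the following with probability at least $1-\delta'$. It draws $O(d\beta^{-3}\lambda^2\alpha^{-1}\ln(1/\alpha))$ examples, requests the labels of $O(d\beta^{-2}\lambda\ln(1/\alpha))$ of them, and returns a unit vector $v$ with $\theta(v,w)\le\pi\alpha$.*

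**Lemma 2 (Learning One Direction).** *Fix a pair $i\ne j$ and $\tau\in(0,1)$. With probability at least $1-\delta/k^2$, one can efficiently find a unit vector within distance $\tau/20$ of $\mathrm{dir}_{W^\star}(i,j)$. Up to powers of $\log(dk/(\tau\delta\beta))$, this takes $d/(\tau\beta^3)$ examples and $d/\beta^2$ comparisons, all of the pair $i,j$.*

*Proof.* Let $w=\mathrm{dir}_{W^\star}(i,j)$. Set $y=1$ if $j$ precedes $i$ in $\pi$, and $y=-1$ otherwise. Then $\Pr[y\ne\mathrm{sgn}(w\cdot x)\mid x]\le\eta$.

The variable $y\,(w\cdot x)$ has Gaussian tails and mean at least $\beta\sqrt{2/\pi}$. Hence the sum of $yx$ over $O(\beta^{-2}\log(k/\delta))$ examples has positive inner product with $w$, except with probability $\delta/(2k^2)$. Normalize this sum to obtain $v_0$.

Now apply Lemma 1 to fresh examples $(x/\|x\|,y)$, with $\alpha=\tau/(40\pi)$ and $\delta'=\delta/(4k^2)$. If $d<3$, first pad $x$ with independent Gaussian coordinates, and at the end project the answer back and normalize it. By (2), this at most doubles the error. □

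The next lemma finds a consistent matrix without any assumption on the conditioning of $W^\star$.

**Lemma 3 (Finding a Consistent Matrix).** *Let $\tau<1$ be a power of two, and suppose that every answer $v_{ij}$ is within $\tau/20$ of $\mathrm{dir}_{W^\star}(i,j)$. Then a consistent matrix can be found in time $\mathrm{poly}(d,k,\log(1/\tau))$.*

*Proof.* Let $s$ be uniform on a four-wise independent family of $O(d^2)$ vectors in $\{\pm1\}^d$ [ABI86], and put $\nu(z)=\mathbf E|s\cdot z|$. We have $\mathbf E(s\cdot z)^2=\|z\|^2$ and $\mathbf E(s\cdot z)^4\le3\|z\|^4$. Hölder's inequality then gives, as in [Ber97],
$$\|z\|/\sqrt3\le\nu(z)\le\|z\|.$$
Round each $v_{ij}$ to a rational vector $\tilde v_{ij}$ within distance $\tau/20$. Find $W$ and scalars $t_{ij}$ such that, for all queried pairs,
$$t_{ij}\ge1,\qquad\nu(W_j-W_i-t_{ij}\tilde v_{ij})\le\tau t_{ij}/10 .$$
This is a rational linear program of polynomial size. A large multiple of $W^\star$ is feasible, with $t_{ij}=\|W_j-W_i\|$. Every solution satisfies
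$$\|W_j-W_i-t_{ij}v_{ij}\|\le\Big(\tfrac{\sqrt3}{10}+\tfrac1{20}\Big)\tau t_{ij}\le\tau t_{ij}/4,$$
and is therefore consistent by (2). □

*Proof of Theorems 1 and 2.* Theorem 1 is the case $m=k$ of Theorem 2. Let $\tau=\Theta(\epsilon/\ln^4(8k/\delta))$ be a power of two, with a small enough implied constant. The learner proceeds as follows.

1. Run the algorithm of Theorem 4 with failure probability $\delta/2$.
2. In each round, divide the new queries into groups of at most $\lfloor m/2\rfloor$ pairs, so that each group fits in one slate. For each group, draw a fresh batch of $\widetilde O(d/(\epsilon\beta^3))$ examples with that slate. Answer every query in the group by applying Lemma 2 to this batch.
3. Output $\sigma_W$, where $W$ is given by Lemma 3.

Conditionally on earlier rounds, each call to Lemma 2 fails with probability at most $\delta/k^2$. By a union bound, all calls succeed with probability at least $1-\delta/2$. No independence between pairs is needed.

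For the analysis, replace any failed answer by the true direction. This gives a $\tau$-accurate oracle, and it changes nothing when all calls succeed. So, with probability at least $1-\delta$, the output is consistent and the conclusion of Theorem 4 holds. Every direction of $W$ is then within $\epsilon$ of the true one, and (2) yields (1).

There are $Q=\widetilde O(k)$ queries in $\widetilde O(1)$ rounds. Each query reads $\widetilde O(d/\beta^2)$ comparisons. The number of batches is at most $3Q/m$ plus the number of rounds, which is $\widetilde O(k/m)$. □

**Remark 1.** Running Theorem 1 with accuracy $\epsilon/k^2$ makes the entire predicted ranking correct with probability at least $1-\epsilon$ over $x$. The top-$r$ disagreement is then at most $\epsilon$ for every $r$. This uses $\widetilde O(dk^2/(\epsilon\beta^3))$ examples, but still only $\widetilde O(dk/\beta^2)$ comparisons.

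## 4 The Proof of Theorem 4: Few Directions Determine All

We fix the parameters
$$T=\lceil8L\rceil,\qquad\gamma=\frac1{16T\sqrt L},$$
and choose $c$ so that $\tau\le\gamma^2/200$. We will use the facts $T\le e^{2L}$ and $ke^{-L}=\delta/4$.

**Definition 4 (Split).** A *split* consists of an index $o\in[k]$ and disjoint sets $A,B\subseteq[k]\setminus\{o\}$. All pairs $\{o,i\}$ with $i\in A\cup B$ must have been queried, and the answers $u_i=v_{oi}$ must satisfy:

- (a) $\|u_i-u_j\|\ge\gamma$ for all $i\in A$ and $j\in B$;
- (b) $\|u_j+u_{j'}\|\ge\gamma$ for all $j,j'\in B$.

Its *size* is $|A|+|B|$, and it *separates* the pairs in $A\times B$.

The theorem follows from two lemmas.

**Lemma 4 (Covering by Splits).** *Using at most $kT^2$ queries in $T^2$ rounds, one can efficiently construct, with probability at least $1-\delta/2$, a family of splits such that every pair is queried or separated by some split. The splits have total size at most $kT^2$.*

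**Lemma 5 (Resolving a Split).** *Given a split of size $n$, an efficient algorithm makes $O(nL\log^2(1/\tau))$ queries in $O(L)$ rounds. Except with probability $n^2(2/3)^{2T}$, every consistent $W$ then satisfies, for all $i\in A$ and $j\in B$,*
$$W_i\ne W_j\quad\text{and}\quad\|\mathrm{dir}_W(i,j)-\mathrm{dir}_{W^\star}(i,j)\|=O(L\tau/\gamma^2).$$

*Proof of Theorem 4.* Apply Lemma 4, and then apply Lemma 5 to all splits in parallel. The squares of their sizes sum to at most $k^2T^2$. The second stage therefore fails with probability at most
$$k^2T^2(2/3)^{2T}\le k^2e^{4L}e^{-6L}\le\delta/2.$$
For a consistent $W$, the error is at most $2\tau$ on a queried pair, and $O(L\tau/\gamma^2)=O(L^4\tau)$ on a separated pair. Summing over the splits gives the bound on queries. □

### 4.1 The proof of Lemma 4

Let $\mu=1/(8T)$. Starting from $S=[k]$, we build a tree by applying the following step for $T$ levels, to every current set with $|S|\ge2$.

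1. Choose a uniform pivot $o\in S$, and query $u_i=v_{oi}$ for all $i\in S\setminus\{o\}$.
2. Then draw a fresh $g\sim\mathcal N_d$. Set $A=\{i:g\cdot u_i\ge\mu\}$ and $B=\{i:g\cdot u_i\le-\mu\}$, and discard the other indices.
3. Record $(o,A,B)$, and pass $A$ and $B$ to the next level.

We build $T$ such trees, one after another. The sets on any one level are disjoint, which gives the bounds on queries, rounds and total size.

**The recorded triples are splits.** Since $g$ is drawn after the answers are given, each inequality
$$|g\cdot(u_i\pm u_j)|\le4\sqrt L\,\|u_i\pm u_j\|$$
fails with probability at most $2e^{-8L}$. Over all nodes and all $i\ne j$, there are at most $k^2T^2$ such inequalities. So all of them hold with probability at least $1-\delta/4$.

In the situation of (a) we have $g\cdot(u_i-u_j)\ge2\mu$. In the situation of (b) we have $g\cdot(u_j+u_{j'})\le-2\mu$. Both norms are thus at least $2\mu/(4\sqrt L)=\gamma$.

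**Few pairs stay together.** Let $\alpha_o(i,j)$ be the angle at $W^\star_o$ in the triangle $W^\star_o,W^\star_i,W^\star_j$. Whatever the oracle answers, $\theta(u_i,u_j)\ge\alpha_o(i,j)-\pi\tau$. By (2), given the pivot $o$, the indices $i$ and $j$ pass to the same child with probability at most
$$1-\alpha_o(i,j)/\pi+\tau.$$
The angles of a triangle sum to $\pi$, even when its vertices are collinear. Grouping terms by triples, the expected number of pairs of $S$ that stay together is at most
$$\frac1{|S|}\binom{|S|}3(2+3\tau)\le\frac34\binom{|S|}2.$$
The probability that any pair is still together after $T$ levels is therefore at most $k^2(3/4)^T\le1/4$.

**Every pair is covered.** Fix a pair and a tree, and condition on the earlier trees. At each level, a given index other than the pivot is discarded with probability at most $\mu$. So the probability that a member of the pair is discarded is at most $2\mu T=1/4$.

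With probability at least $1/2$, then, the pair comes apart for one of the two remaining reasons. Either one member is the pivot, so the pair is queried, or the pair is separated. The probability that some pair is missed by all trees is at most $k^22^{-T}\le\delta/4$. □

### 4.2 The proof of Lemma 5

Fix a split $(o,A,B)$. Below, $W$ is any matrix consistent with all the answers; $W^\star$ is one such matrix. Define
$$r_i=\|W_i-W_o\|>0,\qquad a_i=\mathrm{dir}_W(o,i),\qquad p_{ij}=\frac{r_i}{r_i+r_j}.$$
A star marks the same quantities for $W^\star$. Consistency gives $\|a_i-u_i\|\le\tau$. The algorithm knows the numbers $D_{ij}=\|u_i+u_j\|$.

The first claim reduces the problem to estimating the scalars $p_{ij}$.

**Claim 1 (Directions and Ratios).** *Let $i\in A$ and $j\in B$.*

1. *We have $W_i\ne W_j$, and*
$$\|\mathrm{dir}_W(i,j)-\mathrm{dir}_{W^\star}(i,j)\|\le\frac8\gamma\big(D_{ij}|p_{ij}-p^\star_{ij}|+2\tau\big).$$
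2. *If $D_{ij}>0$, querying $\{i,j\}$ yields a number $\hat p_{ij}$ such that $|\hat p_{ij}-p_{ij}|\le16\tau/(\gamma D_{ij})$ for every consistent $W$.*

*Proof.* We drop the subscripts $ij$ and write $G=\|u_j-u_i\|\ge\gamma$. Put
$$z=\frac{W_j-W_i}{r_i+r_j}=(1-p)a_j-pa_i,$$
$$F(p)=(1-p)u_j-pu_i=\tfrac12(u_j-u_i)+(\tfrac12-p)(u_i+u_j).$$
Then $\|z\|\le1$ and $\|z-F(p)\|\le\tau$.

*Item 1.* The vectors $u_j-u_i$ and $u_i+u_j$ are orthogonal. Hence $\|F(p)\|\ge\gamma/2$, and so $\|z\|\ge\gamma/4$. Also $\|z-z^\star\|\le D|p-p^\star|+2\tau$. Now apply (2).

*Item 2.* Let $v$ be the answer to the query. Consistency gives $\|z\|v=F(p)+e$ for some $e$ with $\|e\|\le2\tau$. Let $e_+$ and $e_-$ be the components of $e$ along $(u_i+u_j)/D$ and $(u_j-u_i)/G$. Then
$$\|z\|\,v\cdot(u_i+u_j)=(\tfrac12-p)D^2+e_+D,\qquad\|z\|\,v\cdot(u_j-u_i)=\tfrac12G^2+e_-G>0.$$
Define $\hat p$ from the observed vectors by the first equality below:
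$$\frac12-\hat p=\frac{G^2\,v\cdot(u_i+u_j)}{2D^2\,v\cdot(u_j-u_i)}=\frac{(\frac12-p)+e_+/D}{1+2e_-/G}.$$
Since $|\frac12-p|\le\frac12$, $|2e_-/G|\le\frac12$ and $D,G\le2$, we obtain
$$|\hat p-p|\le2\Big(\frac{2\tau}G+\frac{2\tau}D\Big)\le\frac{16\tau}{\gamma D}.\qquad\square$$

The ratios of radii within $B$ need not be identifiable. Their order, however, can be found up to a constant factor.

**Claim 2 (Sorting by Radius).** *Except with probability $|B|^2(2/3)^{2T}$, one can order $B$ using at most $2T|B|$ queries in $2T$ rounds, so that $r_j\le4r_{j'}$ for every consistent $W$ whenever $j$ precedes $j'$.*

*Proof.* To compare $j$ and $j'$, query the pair and compute $s=v_{jj'}\cdot(u_j+u_{j'})$. For every consistent $W$, this is within $4\tau$ of
$$\mathrm{dir}_W(j,j')\cdot(a_j+a_{j'})=\frac{(r_{j'}-r_j)\,\|a_j+a_{j'}\|^2}{2\|W_{j'}-W_j\|}.$$
So $s>4\tau$ implies $r_{j'}>r_j$, and $s<-4\tau$ implies $r_{j'}<r_j$.

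If $|s|\le4\tau$, declare a tie. By (b), $\|a_j+a_{j'}\|\ge\gamma/2$. Since $\|W_{j'}-W_j\|\le r_j+r_{j'}$, a tie implies
$$|r_{j'}-r_j|\le\frac{64\tau}{\gamma^2}(r_j+r_{j'})\le\frac{r_j+r_{j'}}3.$$
Tied radii are thus within a factor of $2$.

Run randomized QuickSort with these comparisons. Place the elements tied with the pivot next to it, and recurse only on the smaller and the larger elements. Suppose that $j$ precedes $j'$ in the output, and let $l$ be the pivot of the last call containing both. Then $r_j\le2r_l\le4r_{j'}$.

It remains to bound the depth. In any triple, consider an element whose radius $r^\star$ is the median. If it is the pivot, the other two cannot enter the same recursive call. Counting triples as in Lemma 4, the expected number of pairs sharing a call shrinks by a factor $2/3$ per level. Markov's inequality gives the claim. □

We can now control all ratios that are measured to a common precision.

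**Claim 3 (Controlling the Ratios).** *Suppose that $B$ is ordered as in Claim 2. Let $\zeta\in(0,1/8]$, and let $H\subseteq A\times B$ be a set of edges whose error bound in Claim 1, Item 2, is at most $\zeta$. After $O(nL\log(1/\zeta))$ queries in $O(L)$ rounds, every consistent $W$ satisfies*
$$|p_e-p_e^\star|=O(L\zeta)\qquad\text{for all }e\in H.$$

*Proof.* Let $\phi(t)=1/(1+e^{-t})$ and $\Lambda=\ln((1-\zeta)/\zeta)$. Define $\psi(p)$ by clipping $p$ to $[\zeta,1-\zeta]$ and then applying $\phi^{-1}$.

For $e=(i,j)$, put $y_e=\psi(p_e)$. This is $\ln(r_i/r_j)$ clipped to $[-\Lambda,\Lambda]$. For a queried edge, put $\hat y_e=\psi(\hat p_e)$. Since $\psi$ is $(2/\zeta)$-Lipschitz,
$$|\hat y_e-y_e|\le2.\tag3$$

**Step 1: estimating every $y_e$ up to a constant.** Fix $i\in A$, and number its edges in $H$ according to the order on $B$. Claim 2 and $\ln4<2$ give
$$y_b\le y_a+2\qquad\text{whenever }a<b.\tag4$$
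Query the first and last edges, and process the interval between them recursively, as follows. Let $[a,b]$ be an interval with queried endpoints and $b-a\ge2$.

- If $\hat y_a-\hat y_b>7$, query a midpoint and recurse on both halves.
- Otherwise, give every interior edge the label $\hat y_a$.

Each edge queried in this process gets its own $\hat y_e$ as its label. If $l$ is interior to an interval that is not divided, then (3) and (4) give
$$\hat y_a-11\le\hat y_b-4\le y_l\le\hat y_a+4.$$
So every label is within $11$ of $y_e$, simultaneously for all consistent $W$.

To count the queries, let $M_a=\max_{b\ge a}y^\star_b$. This sequence is nonincreasing and lies in $[-\Lambda,\Lambda]$. By (4), it satisfies $y^\star_a\le M_a\le y^\star_a+2$. If $[a,b]$ is divided, then $y^\star_a-y^\star_b>3$, and hence $M_a-M_b>1$.

Intervals at the same depth share only endpoints, so at most $2\Lambda$ of them are divided. The depth is at most $\lceil\log_2k\rceil$. Step 1 therefore uses $O(\Lambda L)$ queries for each $i$, and all $i$ can be handled in parallel.

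**Step 2: one spanner for each label.** For an integer $h$, let $H_h$ consist of the edges whose label lies in $[h,h+1)$. There are $O(\Lambda)$ nonempty classes, and on $H_h$ we have $|y_e-h|\le12$ for every consistent $W$.

We use the spanner theorem of [ADD+93]. For every integer $t\ge1$, any graph on $n$ vertices has an efficiently computable subgraph with $O(n^{1+1/t})$ edges, in which the endpoints of each original edge are joined by a path of length at most $2t-1$. Take $t=\lceil\log_2k\rceil$ and query such a subgraph of each $H_h$. This costs $O(n\Lambda)$ queries in one round.

**Step 3: the error.** Fix $e\in H_h$. There are two cases.

Suppose first that $|h|+12\ge\Lambda$. Assume $h\ge0$; the case $h<0$ is symmetric. Then $y_e\ge\Lambda-24$. Clipping moves $p_e$ by at most $\zeta$, so
$$1-p_e\le\zeta+\exp(-y_e)=O(\zeta).$$
The same holds for $p^\star_e$, and hence $|p_e-p^\star_e|=O(\zeta)$.

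Suppose instead that $|h|+12<\Lambda$. Then no clipping occurs on $H_h$. With $\chi_i=\ln(r_i/r_i^\star)$, every edge $f=(i,j)\in H_h$ satisfies
$$y_f-y_f^\star=\chi_i-\chi_j.$$
On $[h-12,h+12]$ we have $\phi'=\Theta(\exp(-|h|))$, with universal constants. A spanner edge $f$ has $|p_f-p^\star_f|\le2\zeta$, because both numbers are within $\zeta$ of $\hat p_f$. It follows that $|y_f-y_f^\star|=O(\zeta\exp|h|)$.

The differences of $\chi$ telescope along the spanner path joining the endpoints of $e$. This gives $|y_e-y^\star_e|=O(L\zeta\exp|h|)$. Multiplying by the upper bound on $\phi'$ yields $|p_e-p_e^\star|=O(L\zeta)$. □

*Proof of Lemma 5.* Order $B$ by Claim 2. If $D_{ij}<128\tau/\gamma$, then Item 1 of Claim 1 already bounds the error of the pair by $O(\tau/\gamma^2)$.

For every other pair, round $16\tau/(\gamma D_{ij})$ up to a power of two $\zeta\in[\tau,1/8]$. Group the pairs by $\zeta$, and apply Claim 3 to the $O(\log(1/\tau))$ groups in parallel. This takes $O(nL\log^2(1/\tau))$ queries and ensures that
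$$D_{ij}|p_{ij}-p_{ij}^\star|=O(LD_{ij}\zeta)=O(L\tau/\gamma).$$
Item 1 of Claim 1 completes the proof. □

## 5 The Proof of Theorem 3: Lower Bounds on Comparisons and Examples

We construct LSFs that contain $\Omega(k)$ independent halfspace problems, so that each comparison concerns only one of them. We use the following form of Fano's inequality, which follows from data processing (see [DW13]).

**Fact 1.** *Suppose that an estimator of a random parameter succeeds with probability at least $s$. Suppose also that every fixed output succeeds with prior probability at most $p$. Then the mutual information between the parameter and the data is at least $s\ln(1/p)-\ln2$.*

**The instance.** Let $J=\{l:k/2<l\le k\}$ and $n=|J|\ge k/2$. Fix a radius $R$ with $2^{15}\pi\epsilon\le R\le1$. For $l\in J$, draw $z_l$ independently and uniformly from the ball of radius $R$ in $\mathbb R^{d-1}$. Put $z_l=0$ for $l\notin J$. Let $w_l$ be the unit vector along $(1,z_l)$, and set $W^\star_l=M^lw_l$ for a large number $M$.

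Given signs $s=(s_2,\dots,s_k)$, form a ranking $\Pi(s)$ as follows. Start with alternative $1$, and insert $l=2,\dots,k$ in turn, at the top if $s_l=1$ and at the bottom otherwise. The order of a pair $j<l$ in $\Pi(s)$ is given by $s_l$ alone. Define
$$h_z(x)=\Pi\big(\mathrm{sgn}(w_2\cdot x),\dots,\mathrm{sgn}(w_k\cdot x)\big).$$
For $j<l$, the vector $\mathrm{dir}_{W^\star}(j,l)$ is within $2/M$ of $w_l$. Hence $\Pr[\sigma_{W^\star}(x)\ne h_z(x)]\le k^2/M$.

If the true ranking has the form $\Pi(s)$, the noise flips each $s_l$ independently with probability $\eta$. Otherwise it leaves the ranking unchanged. This distribution is $\eta$-noisy.

Consider also the *ideal model*, in which the same noise is applied to $h_z(x)$. The two models can be coupled to agree on all $N$ examples, except with probability $Nk^2/M$. For large $M$, the learner run in the ideal model therefore comes within KT distance $2\epsilon$ of $h_z$ with probability at least $0.6$. Let $I$ be the mutual information between $z$ and the learner's transcript in the ideal model.

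**The information required.** The sine of the angle between $(1,z_l)$ and $(1,z'_l)$ is at least $\|z_l-z_l'\|/2$. Also, $l-1\ge(k-1)/2$ for $l\in J$. So the KT distance between $h_z$ and $h_{z'}$ is
$$\binom k2^{-1}\sum_l(l-1)\frac{\theta(w_l,w'_l)}\pi\ge\frac1{2\pi k}\sum_{l\in J}\|z_l-z_l'\|.$$
Fix an output that is within $2\epsilon$ of some $h_{z'}$. If it is also within $2\epsilon$ of $h_z$, then $\sum_{l\in J}\|z_l-z'_l\|\le16\pi\epsilon n$. In that case, at least $n/2$ indices satisfy $\|z_l-z'_l\|\le32\pi\epsilon$. The prior probability of this event is at most
$$2^n\Big(\frac{32\pi\epsilon}R\Big)^{(d-1)n/2}\le\Big(\frac{128\pi\epsilon}R\Big)^{(d-1)n/2}\le\frac1{16}.$$
Fact 1 now gives
$$I=\Omega\Big(dk\ln\frac R{128\pi\epsilon}\Big).\tag5$$

**Comparisons.** Take $R=1$. The features and the learner's randomness are independent of $z$. Each comparison reveals one noisy sign. A sign that was seen before gives no new information.

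Given $z$, the features and the past, a new sign has entropy $\mathsf H(\eta)$, the binary entropy in nats. It therefore contributes at most $\ln2-\mathsf H(\eta)\le\beta^2$ to $I$. Thus $I\le q\beta^2$, and (5) gives $q=\Omega(dk\log(1/\epsilon)/\beta^2)$.

**Examples.** Take $R=2^{15}\pi\epsilon$, and reveal the whole ranking of each slate. This ranking is determined by $m-1$ noisy signs. If $P_z$ is the law of the transcript, then $I\le\mathbf E_z\,\mathrm{KL}(P_z\|P_0)$.

The slate is chosen before $x$ is drawn. So each relevant noiseless sign differs from its value at $z=0$ with probability at most $R/\pi$. When it differs, the noisy sign contributes divergence
$$\beta\ln\frac{1-\eta}{\eta}\le4\beta^2,$$
where we used $\eta\ge1/4$. Otherwise it contributes nothing. The chain rule gives $I=O(Nm\epsilon\beta^2)$, and (5) gives $N=\Omega(dk/(m\epsilon\beta^2))$. □
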